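\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mloc}{M^{\mathrm{loc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates for Robust Linear Regression\\ with Gaussian Design Near the Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression in $\R^n$ with standard Gaussian design and Gaussian noise of variance $\sigma^2$, when an adversary inspects the $N$ observations and replaces $k=\varepsilon N<N/2$ of them. Put $m=N-2k$ and $q=m-n+1$. Provided that $n/N$ is bounded away from one, the minimax squared $\ell_2$ risk is
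\[
\MM\asymp\sigma^2\Big(\frac nN+\varepsilon^2\Big)\,\frac mq\,\binom{N}{2k}^{2/q}
\]
for every $k$ with $q\ge3$, and it is infinite for all larger $k$. Unlike in the Gaussian location model, the risk is therefore not the maximum of a clean-sample term and a two-point contamination term. When $n$ is proportional to $N$, it grows exponentially in the reciprocal distance to the breakdown point. We also treat closed convex constraints, for $\varepsilon\ge1/4$ and $m$ larger than both $\log N$ and a constant. There we bound the risk above and below by a critical radius of the local entropy, evaluated at $(1\mp\gamma)m$ for an arbitrarily small fixed $\gamma>0$.
\end{abstract}

\tableofcontents

\section{Introduction}

High-breakdown regression is one of the classical achievements of robust statistics. Given $N$ observations in general position and $n$ coefficients, least trimmed squares stays bounded under $\lfloor (N-n)/2\rfloor$ arbitrary replacements, and no regression equivariant estimator tolerates more \cite{R84,RL87}. Boundedness says nothing about accuracy, however. The familiar minimax rate $\sigma^2(n/N+\varepsilon^2)$ applies when the contamination level $\varepsilon$ and the ratio $n/N$ are small \cite{Gao}, and it leaves open how well one can estimate as breakdown approaches. For the Gaussian location model this question was recently answered by Peng and Neykov \cite{PN}. With $k$ corruptions, the risk is of the order of the larger of two terms: the risk with $N-2k$ clean samples, and a two-point contamination term. This paper answers the question for linear regression, where the risk can be exponentially larger than both.

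\subsection{Problem Setup}

\begin{definition}[Gaussian Linear Model under Adversarial Corruption]\label{def:model}
Let $K\subseteq\R^n$ be closed, $\beta\in K$ and $\sigma>0$. The clean data are $N$ independent draws from the law $P_\beta$ of $(X,Y)$, where
\[
Y=\ip{X}{\beta}+\sigma\xi,\qquad (X,\xi)\sim\mathcal N(0,I_{n+1}).
\]
A possibly randomized adversary $\mathcal C$ knows $\beta$, the clean data and the estimator. It replaces at most $k<N/2$ of the pairs $(X_i,Y_i)$ by arbitrary values. Only the result is observed.
\end{definition}

The object of study is
\[
\MM=\MM(K,N,k,\sigma):=\inf_{\hat\beta}\sup_{\beta\in K}\sup_{\mathcal C}\E\|\hat\beta-\beta\|^2,
\]
where the estimator may depend on $K,N,k,\sigma$. A known design covariance $\Sigma\succ0$ with the prediction loss $\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$ reduces to this setting by whitening.

\subsection{Notation}

We fix the abbreviations
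\[
\varepsilon=\frac kN,\qquad m=N-2k,\qquad a=\frac mN=1-2\varepsilon,\qquad q=m-n+1,\qquad \Lambda=\log\binom Nm .
\]
Note that $\binom Nm=\binom N{2k}$ and $m\log(1/a)\le\Lambda\le m\log(e/a)$. The diameter of $K$ is $d\in[0,\infty]$, and $B(x,r)$ is a closed Euclidean ball. For $S\subseteq[N]$, the matrix with rows $X_i$, $i\in S$, is $X_S$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, which are universal unless a dependence is stated. A set is star-shaped if it contains all segments from one of its points, called a center, to the others.

\begin{definition}[Local Metric Entropy]
For $r,t>0$, let $M(r,t)$ be the largest size of a subset of $K\cap B(\nu,r)$ with pairwise distances at least $t$, maximized over $\nu\in K$. The local metric entropy is $\log\mloc_K(r,c):=\log M(r,r/c)$.
\end{definition}

\subsection{Related Work}

The classical theory describes regression near breakdown through the maximum asymptotic bias, with $n$ and $\varepsilon$ fixed and $N\to\infty$ \cite{MYZ,HS,BMRZ}. In finite samples, \cite{CGR} gave a general lower bound for Huber contamination, namely the maximum of the clean risk and a two-point modulus. Regression depth \cite{RH} was shown in \cite{Gao} to attain it when both terms are small. Adversarially corrupted regression over function classes is studied in \cite{LN}. Without corruption, the unconstrained minimax risk is exactly $\sigma^2n/(N-n-1)$; see \cite{Mou}. An exponential blow-up with a different source, the number of possible supports, was found by \cite{Ver} for clean sparse regression.

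Our starting point is \cite{PN}. It extends the local entropy theory of \cite{PrN} for Gaussian means to all $\varepsilon<1/2$, and anisotropic noise is treated in \cite{Ham}. The posterior symmetrization of \cite{PN} shows that $k$ corruptions cost at least $2k$ samples. We use that construction and their maximal coupling adversary. Both ignore the fact that the adversary can select the surviving samples jointly, after seeing the data. That adaptivity of the adversary can change a rate was shown for mean testing in \cite{CHLLN}.

The closest work on the random matrix side concerns the least singular value over all row submatrices. Lower bounds for it appear in the study of erasure-robust frames \cite{FM,Wang}. For square and nearly square submatrices, its exponential scale was recently determined by second moment arguments \cite{Shm,Hag,WHY}. These results already point to an exponentially large error in the last few steps before breakdown. A minimax rate requires constant-factor precision for every $q$. It also requires control of the noise jointly with the design, since a two-point argument conditional on the design loses a factor $\sqrt q$ in the error.

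\subsection{Contributions and Organization}

The main result determines the unconstrained minimax risk up to constants, for every number of corruptions, when $n/N$ is bounded away from one. Its upper bound is short, and most of the work is in the lower bound. We plant $m$ observations that fit two distant coefficient vectors equally well, and prove that the full sample still has bounded $\chi^2$ divergence from a clean one. A second result covers convex constraints near $\varepsilon=1/2$, up to a small relative change in $m$.

Section~\ref{sec:main} states the theorems, gives examples and outlines both bounds. Section~\ref{sec:disc} lists what remains open. Appendix~\ref{app:entropy} collects facts on local entropy, Appendix~\ref{app:examples} verifies the examples, Appendix~\ref{app:lower} proves the lower bounds, and Appendices~\ref{app:upper1} and~\ref{app:upper2} prove the upper bounds.

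\section{Main Results}\label{sec:main}

\begin{theorem}[Minimax Rate]\label{thm:main}
Fix $\kappa\in(0,1/2]$. Let $K=\R^n$, $n\le(1-\kappa)N$ and $0\le k<N/2$. For $q\ge1$ put
\[
\RR:=\sigma^2\Big(\frac nN+\varepsilon^2\Big)\frac mq\binom N{2k}^{2/q}.
\]
There are a universal $C$ and a constant $c_\kappa>0$ such that the following hold.
\begin{itemize}
\item[(i)] If $q\ge3$, then $c_\kappa\RR\le\MM\le C\RR$. If $q\le2$, then $\MM=\infty$.
\item[(ii)] If $q\ge1$, some estimator satisfies $\PP(\|\hat\beta-\beta\|^2>Ct\RR)\le t^{-1/2}$ for all $t\ge1$, $\beta$ and $\mathcal C$. Every estimator satisfies $\PP(\|\hat\beta-\beta\|^2\ge c_\kappa\RR)\ge c_\kappa$ for some $\beta$ and $\mathcal C$.
\end{itemize}
The upper bounds do not need $n\le(1-\kappa)N$. The lower bounds hold even if the adversary may change only responses.
\end{theorem}

The two arguments of \cite{PN}, transferred to regression, give the lower bound $\sigma^2(n/q+\varepsilon^2/a^2)$. What they miss is the choice among the $\binom N{2k}$ ways of discarding $2k$ observations. Least squares on $m$ observations has a polynomial error tail of index $q$, so the worst choice inflates the error by $\binom N{2k}^{1/q}$. The theorem says that no estimator avoids this loss.

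For a constraint set $K$ and $s>0$, define the critical radius
\begin{equation}\label{eq:crit}
\delta^*_s:=\sup\big\{r>0:\ \log\mloc_K(r,c)\ge s\log\big((1-2\varepsilon)c\big)\ \text{ for all }1<c\le r/\sigma\big\}.
\end{equation}

\begin{theorem}[Convex Constraints]\label{thm:convex}
Fix $\gamma\in(0,1/2]$. Let $K$ be closed and convex, $1/4\le\varepsilon<1/2$ and $m\ge\log N\vee 18/\gamma$. With constants depending only on $\gamma$,
\[
\big(\delta^*_{(1+\gamma)m}\wedge d\big)^2\lesssim\MM\lesssim\big(\delta^*_{(1-\gamma)m}\wedge d\big)^2 .
\]
The upper bound holds for every closed star-shaped $K$.
\end{theorem}

In the location model one large value of $c$ suffices. Here the whole profile $c\mapsto\mloc_K(r,c)$ enters, and the gap $1-2\varepsilon$ acts both through $m$ and inside the logarithm. The two sides have the same order whenever $\delta^*_s$ changes by a bounded factor between $s=(1\pm\gamma)m$. This need not be so: it fails for $K=\R^n$ close to breakdown, which is why Theorem~\ref{thm:main} has its own proof.

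\subsection{Examples}\label{sec:examples}

\paragraph{Low Dimension} Let $K=\R^n$, $\varepsilon\ge1/4$ and $q\ge3$. Then $\MM\asymp\sigma^2/(1-2\varepsilon)^2$ precisely when $(n-1)\log(N/m)\lesssim q$. Beyond that point the dimension enters the exponent. For instance, if $n$ and $m\ge n+2$ are fixed, the risk is of order $\sigma^2N^{2m/(m-n+1)}$.

\paragraph{Proportional Dimension} Let $K=\R^n$, $n/N\to\alpha\in(0,1)$ and $k/N\to\varepsilon$, with gap $g:=1-2\varepsilon-\alpha>0$. Writing $H$ for the binary entropy in nats,
\[
\RR\to\sigma^2(\alpha+\varepsilon^2)\,\frac{1-2\varepsilon}{g}\,\exp\Big(\frac{2H(2\varepsilon)}{g}\Big).
\]
The risk with $N-2k$ clean samples grows only like $1/g$ as $g\downarrow0$.

\paragraph{Maximal Breakdown} Let $K=\R^n$ with $n$ even, $N=2n$ and $k=n/2$. This is the largest number of corruptions that a maximal-breakdown estimator withstands. Here $q=1$, and by Theorem~\ref{thm:main}(ii) the best error that can be guaranteed with high constant probability has exact order $\sigma4^n$.

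\paragraph{$\ell_1$ Ball} Let $K=\{\|\beta\|_1\le R\}$, $\varepsilon\ge1/4$ and $C\log(nN)\le m\le n/C$ for a large universal $C$. Then
\[
\MM\asymp R^2\wedge\frac1{(1-2\varepsilon)^2}\Big(\sigma^2+\frac{R^2\log(n/m)}{m}\Big).
\]
The complexity term is thus divided by $N(1-2\varepsilon)^3$, and not by $N(1-2\varepsilon)$.

\paragraph{Sparse Vector Set} The set $K=\{\|\beta\|_0\le j\}$ is not convex, but our lemmas apply to it. If $\varepsilon\to1/2$, $m\ge\log N$ and $1\le j\le(m\wedge n)/2$, then
\[
\log\frac{\MM}{\sigma^2}=(2+o(1))\,\frac{m\log(N/m)+j\log(n/j)}{m-j}.
\]

\subsection{Lower Bound}

Every lower bound below exhibits two nearly clean samples that share $m$ observations.

\begin{definition}
An $(r,B)$-coupling consists of random $\beta_0,\beta_1\in K$ and random samples $Z^0,Z^1$ of size $N$ such that:
\begin{itemize}
\item[(a)] for $b=0,1$, the law of $Z^b$ given $\beta_b$ has a density $L_b$ with respect to $P_{\beta_b}^{\otimes N}$, and $\E\int L_b^2\,dP_{\beta_b}^{\otimes N}\le B$;
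\item[(b)] with probability at least $1/2$, we have $\|\beta_0-\beta_1\|\ge r$ and the samples agree in at least $m$ positions.
\end{itemize}
It has common design if the covariates of $Z^0$ and $Z^1$ coincide.
\end{definition}

\begin{lemma}[Coupling Bound]\label{lem:coupling}
If an $(r,B)$-coupling exists, every estimator has $\PP(\|\hat\beta-\beta\|\ge r/2)\ge1/(16B)$ for some $\beta\in K$ and $\mathcal C$. In particular $\MM\ge r^2/(64B)$. With common design, $\mathcal C$ changes only responses.
\end{lemma}

\paragraph{Clean-Sample and Two-Point Components} The constructions of \cite{PN} give the following.

\begin{lemma}\label{lem:basic}
(i) If $K$ contains two points at distance $r\le2\sigma\tan(\pi\varepsilon)$, there is an $(r,1)$-coupling. (ii) If $K=\R^n$ and $q\ge1$, there is an $(r,1)$-coupling with $r^2\gtrsim\sigma^2n/q$. Both have common design. (iii) If $K=\R^n$ and $q\le2$, then $\MM=\infty$, even if only responses may be changed.
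\end{lemma}

\paragraph{Selection Component} The next lemma is the core of the paper.

\begin{lemma}[Planted Ambiguous Subsample]\label{lem:plant}
For $\kappa\in(0,1/2]$ there is $\eta=\eta(\kappa)>0$ with the following property. Let $K=\R^n$, $n\le(1-\kappa)N$ and $1\le q\le\eta(n-1)\log(e/a)$. Then there is an $(r,B)$-coupling with common design such that
\[
B\le C_\kappa,\qquad r^2\ge c_\kappa\,\sigma^2\,\frac mq\binom N{2k}^{2/q}.
\]
\end{lemma}

We choose a random direction $v$ and a random set $S$ of $m$ rows, and make these rows almost orthogonal to $v$. Their noise is correlated with $\ip{X_i}{v}$, so that it stays standard Gaussian when $\beta$ moves by $rv$. Two corrections make the bound sharp. The other rows receive a small opposite correlation, since otherwise $\sum_i\xi_iX_i$ could reveal the planting when $q$ is large. The planted rows are also reweighted by a determinant, as in the Kac--Rice formula, which avoids a polynomial loss when $q$ is small.

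Under constraints, the role of the random direction is played by a diffuse prior. Call a probability measure $\mu$ \emph{$(s,w)$-spread} if $\mu(B(x,u))\le(u/w)^s$ for all $x\in\R^n$ and all $u\ge\sigma$.

\begin{lemma}[Spread Priors]\label{lem:spread}
Let $\gamma\in(0,1]$, $s=(1+\gamma)m$ and $r\ge\sigma$.
\begin{itemize}
\item[(i)] There is $A=A(\gamma)\ge8$ such that the following holds for $m\ge\log N\vee6/\gamma$. If $K$ carries two $(s,Aar)$-spread measures whose supports are at least $r$ apart and have a union of diameter at most $4r$, then $\MM\ge r^2/64$.
\item[(ii)] If $K$ carries an $(s,\theta r)$-spread measure whose support has diameter at most $r$, then $\sigma^2+\MM\ge c(\theta,\gamma)r^2$.
\end{itemize}
\end{lemma}

The proof borrows the energy integrals used for projection theorems in geometric measure theory \cite{Mat}.

\subsection{Upper Bound}

For $|S|=m$, let $\hat\beta_S$ be the minimum-norm least squares fit to the observed rows in $S$. We look for $N-k$ rows all of whose $m$-subsamples give nearly the same fit:
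\begin{equation}\label{eq:est}
(\hat T,\tilde\beta)\in\operatorname*{arg\,min}_{|T|=N-k,\ b\in\R^n}\ \max_{S\subseteq T,\ |S|=m}\|b-\hat\beta_S\| .
\end{equation}

\begin{theorem}[Upper Bound without Constraints]\label{thm:up1}
Let $q\ge1$ and $t_0:=e(m+1)q^{-1}e^{2\Lambda/q}$. For all $\beta$, $\mathcal C$ and $t\ge1$,
\[
\PP\big(\|\tilde\beta-\beta\|^2>4\sigma^2t_0t\big)\le t^{-q/2}.
\]
Moreover, the upper bounds of Theorem~\ref{thm:main} hold for all $n$.
\end{theorem}

The estimator $\tilde\beta$ does not use $\sigma$. It attains $\RR$ unless $n/N+\varepsilon^2$ is small, and in that case we refine it by a sign estimator. Under constraints we instead compare net points by trimmed tests. The trimming makes the error exponent proportional to the full overlap $N-2k$.

\begin{theorem}[Upper Bound for Star-Shaped $K$]\label{thm:up2}
Let $K$ be closed and star-shaped, $\gamma\in(0,1/2]$, $\varepsilon\ge1/4$ and $m\ge\log N\vee6/\gamma$. Then $\MM\le C_\gamma(\delta^*_{(1-\gamma)m}\wedge d)^2$.
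\end{theorem}

\section{Discussion}\label{sec:disc}

In regression the effective sample size is still $N-2k$, but the surviving observations behave like the worst subsample of that size and not like a typical one. As a result, accuracy is lost well before the classical breakdown point when $n$ is proportional to $N$.

Several questions remain. We have not proved the lower bound of Theorem~\ref{thm:main} uniformly as $n/N\to1$. The lower bound of Theorem~\ref{thm:convex} uses convexity, and we do not claim it for all star-shaped sets. Our estimators use $k$ and the design covariance, and those other than \eqref{eq:est} also use $\sigma$. They are not computationally efficient. It would be interesting to know how close to breakdown a polynomial-time estimator can remain rate optimal.

\section*{Declaration of AI Use}
This manuscript, including its proofs, was produced by an AI system.

\appendix

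\section{Useful Properties of the Local Entropy}\label{app:entropy}

This appendix is not needed for Theorem~\ref{thm:main}. For $0<\theta\le1/2$, call $r$ \emph{$(s,\theta)$-hard} if $M(r,t)\ge(\theta r/t)^s$ for all $t\ge\sigma$. The condition is automatic for $t\ge\theta r$. Let $\delta(s,\theta)$ be the supremum of the hard radii. Then $\delta(s,\theta)\ge\sigma/\theta$, and $\delta_s^*=\delta(s,a)$ for $\varepsilon\ge1/4$.

\begin{lemma}\label{lem:ent}
Let $K$ be star-shaped.
\begin{itemize}
\item[(i)] $M(\lambda r,\lambda t)\le M(r,t)$ for $\lambda\ge1$, and $M(r,t)\le M(r,u)M(u,t)$. Hence $M(c^jt',t')\le M(ct,t)^j$ for $c>1$, $t'\ge t$ and integers $j\ge1$. Also, every $r<\delta(s,\theta)$ is hard.
\item[(ii)] If $s'\ge(1+\gamma)s$ and $\theta/b\le\theta'\le\theta\le1/2$, then $\delta(s',\theta')\le C(\gamma,b)\,\delta(s,\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Contracting towards a center by the factor $1/\lambda$ maps $K$ into itself. This gives the first inequality, and shows that a radius larger than a non-hard one is not hard. The second inequality holds because a maximal $u$-separated set is a $u$-cover.

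(ii) Let $r>\delta(s,\theta)$. Choose $t\ge\sigma$ with $M(r,t)<z^s$, where $c=r/t$ and $z=\theta c>1$. Put $z_0=b^{1+1/\gamma}$. If $z\ge z_0$, then $z^s\le(z/b)^{s'}$, so $r$ is not $(s',\theta')$-hard. If $z<z_0$, then for $A>1$ part (i) gives
\[
M(Ar,t)\le M(r,t)^{1+\lceil\log_cA\rceil}<(z_0^2A)^s .
\]
For $A=A(\gamma,b)$ large this is at most $(A/b)^{s'}\le(\theta'Ar/t)^{s'}$. So $Ar$ is not $(s',\theta')$-hard.
\end{proof}

\begin{lemma}\label{lem:cantor}
Let $D\ge1$, and let $F$ be a finite $t$-separated set of diameter at most $2Dt$ with $|F|\ge(8D)^s$. Then the convex hull of $F$ carries a probability measure with $\mu(B(x,u))\le(4u/t)^s$ for all $x$ and all $u>0$.
\end{lemma}

\begin{proof}
Put $\lambda=1/(8D)$. Let $\mu$ be the law of $(1-\lambda)\sum_{i\ge0}\lambda^iF_i$, with $F_i$ independent and uniform on $F$. Sequences that first differ at index $i$ give points at distance at least $\lambda^i((1-\lambda)t-2D\lambda t)\ge\lambda^it/2$. Let $i\ge0$ be minimal with $\lambda^it/2\le2u$. All sequences landing in $B(x,u)$ share their first $i$ terms. So the ball has mass at most $|F|^{-i}\le\lambda^{is}\le(4u/t)^s$.
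\end{proof}

\begin{lemma}\label{lem:measure}
Let $K$ be convex, $\gamma\in(0,1]$ and $s\ge(1+\gamma)s'$, and let $r\ge\sigma$ be $(s,\theta)$-hard. There is $C_1=C_1(\gamma)\ge1$ such that $K$ carries an $(s',\theta r/C_1)$-spread measure whose support has diameter at most $C_1r$.
\end{lemma}

\begin{proof}
Put $D=8^{1/\gamma}$, so that $D^s\ge(8D)^{s'}$. Let $t$ be the first term of $\sigma,D\sigma,D^2\sigma,\dots$ for which $M(Dt,t)<D^s$ or $t\ge\theta r$. Then $t\le Dr$. We construct independent $K$-valued variables $U$ and $V$ for the scales above and below $t$.

If $t=\sigma$, let $V$ be constant. Otherwise $M(t,t/D)\ge D^s$, and we take $V$ from Lemma~\ref{lem:cantor}. In both cases the support of $V$ has diameter at most $2t$, and $\PP(V\in B(x,u))\le(4Du/t)^{s'}$ for $u\ge\sigma$.

If $t\ge\theta r$, let $U$ be constant. Otherwise, by hardness, let $U$ be uniform on a $t$-separated subset of some $K\cap B(\nu,r)$ with at least $(\theta r/t)^s$ points. Since $M(Dt,t)<D^s$, a ball of radius $u\ge t$ contains at most $M(2u,t)\le(2Du/t)^s$ of these points. In both cases, because probabilities are at most one, $\PP(U\in B(x,u))\le(2Du/(\theta r))^{s'}$ for $u\ge t$.

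The event $(U+V)/2\in B(x,u)$ confines $U$ to a fixed ball of radius $2u+2t$. Given $U$, it confines $V$ to a ball of radius $2u$. Use both bounds when $\sigma\le u\le t$, and only the bound for $U$ when $u>t$. The event has probability at most $(64D^2u/(\theta r))^{s'}$, so $C_1=64D^2$ works.
\end{proof}

\section{Proof of Examples}\label{app:examples}

The three unconstrained examples follow from Theorem~\ref{thm:main}, the bounds on $\Lambda$ and Stirling's formula.

\paragraph{$\ell_1$ ball} Put $t_*=R\sqrt{\log(n/m)/m}$. We apply Theorem~\ref{thm:convex} with $\gamma=1/2$. By \cite{Sch}, $K$ is covered by $2^m$ balls of radius $Ct_*$. So $M(r,t)\le2^m$ for $t=\sigma\vee3Ct_*$ and all $r$, which gives $\delta^*_{m/2}\le4t/a$.

For $j\le n/8$ there are at least $\exp(\frac j8\log(1+\frac n{2j}))$ binary vectors of weight $j$ with pairwise Hamming distances at least $j/2$ \cite[Lemma 4.14]{RiH}. Scale them by $R/j$, and take $j=\lceil C'm/\log(n/m)\rceil$ with $C'$ large. This gives at least $8^{2m}$ points of $K$ with separation $t_1=R/\sqrt{2j}\asymp t_*$ and diameter at most $2t_1$. By Lemma~\ref{lem:cantor}, $M(r,u)\ge(t_1/(4u))^{2m}$ for all $r\ge2t_1$ and $u>0$. Hence $2t_1/a$ is $(2m,a/8)$-hard, and Lemma~\ref{lem:ent}(ii) gives $\delta^*_{3m/2}\gtrsim t_*/a$. Finally, $\delta^*_{3m/2}\ge\sigma/a$.

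\paragraph{Sparse vectors} Here $N\to\infty$, so $m\to\infty$. Put $E(s)=(s\log(1/a)+j\log(n/j))/(s-j)$ and fix $\gamma\le1/4$. Then $E(m)\to\infty$ and $E((1\pm\gamma)m)=(1+O(\gamma))E(m)$. For $r\ge\sigma$ we have $M(r,\sigma)\le\binom nj(3r/\sigma)^j$. So Theorem~\ref{thm:up2} gives $\log(\MM/\sigma^2)\le2E((1-\gamma)m)+O_\gamma(1)$.

For the lower bound let $s=(1+\gamma)m$, and take $j$ disjoint blocks of $b=\lfloor n/j\rfloor$ coordinates. Under $\mu_0$, independently in each block, one uniformly chosen coordinate receives a uniform value in $[r/\sqrt j,2r/\sqrt j]$. Let $\mu_1$ be the reflection of $\mu_0$ in the origin. The supports are as required in Lemma~\ref{lem:spread}(i).

Consider a ball of radius $zr$ with $\sigma/r\le z\le1/2$, and put $f=2z^2$. Two points of the support inside it use different coordinates in at most $fj$ blocks. So at most $2^jb^{fj}$ coordinate patterns occur, each contributing mass at most $b^{-j}(\sqrt{2\pi e}\,z)^j$. Since $z^{-f}$ is bounded,
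\[
b^{-j(1-f)}=(b^{-j})^{1-f}(z^{s-j})^fz^{-(s-j)f}\le C^s(b^{-j}\vee z^{s-j}).
\]
The ball therefore has mass at most $(Cz)^s\big((r/\sigma)^{s-j}b^{-j}\vee1\big)$. This bound is trivially valid for $z>1/2$ as well. Once $CAa\le1$, the measures are thus $(s,Aar)$-spread for the radius $r\ge\sigma$ given by $(r/\sigma)^{s-j}=b^j(CAa)^{-s}$. Hence $\log(\MM/\sigma^2)\ge2E(s)-O_\gamma(1)$. Now let $\gamma\downarrow0$.

\section{Proof of Lower Bound}\label{app:lower}

\subsection{Basic Couplings}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
On the event in (b), the two samples differ in at most $2k$ positions. So a sample $Z^*$ assembled from their rows is within $k$ replacements of each. For some $b$, with probability at least $1/4$, the event holds and $\|\hat\beta(Z^*)-\beta_b\|\ge r/2$.

Given $\beta$ and a clean sample $Z$, let the adversary draw $(\beta_{1-b},Z^{1-b})$ from its conditional law given $(\beta_b,Z^b)=(\beta,Z)$. It outputs $Z^*$ if the event holds, and $Z$ otherwise. Let $f(\beta,Z)\in[0,1]$ be the resulting probability of an error of at least $r/2$. By Cauchy--Schwarz,
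\[
\frac14\le\E\int fL_b\,dP^{\otimes N}_{\beta_b}\le\Big(B\,\E\int f\,dP_{\beta_b}^{\otimes N}\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Use the same covariates and couple the responses maximally, independently across rows. With $G,G'$ independent standard normal, a row agrees with probability
\[
\PP\Big(|G'|\ge\frac{r|G|}{2\sigma}\Big)=1-\frac2\pi\arctan\frac r{2\sigma}\ge\frac mN.
\]
The law $\mathrm{Binomial}(N,m/N)$ has median $m$, so (b) holds.

(ii), (iii) For a prior $\mu$ on $K$, draw $\beta_0\sim\mu$ and a clean sample $Z^0$. Draw $\beta_1$ from the posterior given the first $m$ rows. Obtain $Z^1$ by redrawing the last $2k$ responses under $\beta_1$. Then $Z^1$ is clean given $\beta_1$. We call this the \emph{posterior coupling}. The adversaries of the previous proof and the parallelogram law give $\MM\ge\E\|\beta_0-\beta_1\|^2/4$.

Take $\mu=\mathcal N(0,\lambda I_n)$ and $S=[m]$. Given the design, $\beta_0-\beta_1$ is centered Gaussian with covariance $2\sigma^2(X_S^\top X_S+\sigma^2I_n/\lambda)^{-1}$. For $q\ge1$ and a unit vector $u$, the variable $1/(u^\top(X_S^\top X_S)^{-1}u)$ is $\chi^2_q$. Thus, for an independent $G\sim\mathcal N(0,I_n)$,
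\begin{equation}\label{eq:hot}
G^\top(X_S^\top X_S)^{-1}G\overset{d}{=}\chi_n^2/\chi_q^2,
\end{equation}
with independent numerator and denominator. As $\lambda\uparrow\infty$, the variable $\|\beta_0-\beta_1\|^2$ increases stochastically to $2\sigma^2\chi_n^2/\chi_q^2$, or to $\infty$ if $q\le0$. For $q\ge1$ the limit exceeds $c\sigma^2n/q$ with probability at least $3/4$. For $q\le2$ its mean is infinite.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plant}}

By scaling assume $\sigma=1$. Write $p=n-1$ and $\ell=\log(e/a)$. Then $m=p+q$, $a\ell\le1$ and $1\le q\le\eta p\ell$; in particular $p\ge1$. In this proof $c,C$ depend only on $\kappa$. We first choose a large constant $A=A(\kappa)$, and then choose $\eta$ small in terms of $A$ and $\kappa$.

\paragraph{Step 1: parameters} If $a>1/2$, then $\ell<2$ and $a\le p/N+2\eta$. So $a\le1-\kappa+2\eta$ in every case. Also $aq\le\eta p$. For small $\eta$ we get
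\begin{equation}\label{eq:overlap}
a\le1-\kappa/2,\qquad am\le(1-\kappa/2)p,\qquad\log(1/a)\ge\kappa\ell/3 .
\end{equation}
Define
\[
x_1=\frac\Lambda q-A,\qquad\tau^2=\frac qm\,e^{-2x_1}.
\]
We will construct a coupling with $r=1/\tau$, which is the claimed size. Since $\Lambda/q\ge(1+p/q)\log(1/a)$ and $p\ell/q\ge1/\eta$, for small $\eta$ we have
\begin{equation}\label{eq:small}
x_1\ge\log\frac1a+\frac{\kappa p\ell}{6q},\qquad m\tau^2\le aq\le q\wedge\eta p,\qquad\tau\le e^{-\kappa/(6\eta)}.
\end{equation}

\paragraph{Step 2: the coupling} Let $v$ be uniform on the unit sphere of $\R^n$. Independently, let $S$ be a uniform $m$-subset of $[N]$, and let $I$ be a uniform $p$-subset of $S$. Write $\omega=(v,S,I)$ and
\[
u_i=(1-\tau^2)\one_{i\in S},\qquad g_i=\frac{\tau(\one_{i\in S}-a)}{2(1-a)},\qquad\lambda=\frac{\tau^2}{4(1-a)^2}.
\]
Thus $g_i=\tau/2$ on $S$, and $g_i^2\le\lambda\le\tau^2/\kappa^2\le1/9$ for all $i$. View $v$ as a vector in $\R^{n+1}$, and let $e_0$ be the last coordinate vector. Under $Q_{v,S}$, the rows $(X_i,\xi_i)$ are independent centered Gaussians with positive definite covariances
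\[
I_{n+1}+A_i,\qquad A_i=-u_ivv^\top+g_i(ve_0^\top+e_0v^\top).
\]
Let $\Pi_v$ be the projection of $\R^n$ onto $v^\perp$, and let $\operatorname{vol}$ denote the volume of the parallelepiped spanned by a list of vectors. Put
\[
h_\omega=\frac{\operatorname{vol}(\Pi_vX_i:i\in I)}{\prod_{j=1}^p\E\chi_j},\qquad dQ_\omega=h_\omega\,dQ_{v,S}.
\]
Under $Q_{v,S}$, the vectors $\Pi_vX_i$ are standard Gaussian in $v^\perp$ and independent of all pairs $(\ip{X_i}v,\xi_i)$. So $Q_\omega$ is a probability measure, and the weight does not change the law of these pairs.

Draw $(X,\xi)\sim Q_\omega$. Set $\xi_i'=\xi_i-\ip{X_i}v/\tau$ for $i\in S$, and $\xi_i'=-\xi_i$ otherwise. For $i\in S$, the variable $\xi_i'$ has variance $1$ and covariance $-\tau/2$ with $\ip{X_i}v$. Hence $(X,\xi')\sim Q_{(-v,S,I)}$. Independently draw $\bar\beta$ with density proportional to $e^{-\tau\|\bar\beta\|}$, and put
\[
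\beta_0=\bar\beta-\frac v{2\tau},\quad\beta_1=\bar\beta+\frac v{2\tau},\quad Z^0=(X,X\beta_0+\xi),\quad Z^1=(X,X\beta_1+\xi').
\]
The samples agree on $S$, and $\|\beta_0-\beta_1\|=1/\tau$.

Given either $\beta_b$, the density of $v$ with respect to the uniform law is at most $e$. Let $P$ be the standard Gaussian law of $(X,\xi)$, and $L_\omega=dQ_\omega/dP$. Then (a) holds with
\begin{equation}\label{eq:second}
B=e^2\,\E_{\omega,\omega'}\int L_\omega L_{\omega'}\,dP,
\end{equation}
where $\omega'=(v',S',I')$ is an independent copy of $\omega$. It remains to bound \eqref{eq:second}.

\paragraph{Step 3: the kernel} Let $J=|S\cap S'|$ and $\rho=\ip v{v'}$, which are independent. Put
\[
x=-\tfrac12\log(1-\rho^2),\qquad y=y(x)=-\tfrac12\log\big(\tau^2+(1-\tau^2)e^{-2x}\big).
\]
Then $0\le y\le x$ and $\rho^2\le2x$. Gaussian integration gives $\int L_\omega L_{\omega'}\,dP=G\cdot\tilde\E[h_\omega h_{\omega'}]$, where
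\[
G=\prod_{i=1}^N\det(I_{n+1}-A_iA_i')^{-1/2}.
\]
Under $\tilde\E$ the rows are independent centered Gaussians with precision matrices
\[
(I_{n+1}+A_i)^{-1}+(I_{n+1}+A_i')^{-1}-I_{n+1}\succeq\tfrac12I_{n+1}.
\]
The inequality holds because $A_i,A_i'\preceq I_{n+1}/3$.

By Sylvester's determinant identity,
\[
\det(I_{n+1}-A_iA_i')=\det\left[I_2-\begin{pmatrix}-u_i\rho&g_i\\g_i\rho&0\end{pmatrix}\begin{pmatrix}-u_i'\rho&g_i'\\g_i'\rho&0\end{pmatrix}\right]=(1-g_ig_i'\rho)^2-u_iu_i'\rho^2 .
\]
For $i\in S\cap S'$ this is at least $(1-g_ig_i'\rho)^2e^{-2y}$, since $(1-\tau^2/4)^2\ge1-\tau^2$. Moreover $\sum_ig_ig_i'=\lambda(J-am)$ and $\sum_i(g_ig_i')^2\le\lambda^2m$. Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we obtain
\begin{equation}\label{eq:G}
G\le\exp\big(Jy+\lambda\rho(J-am)+\lambda^2m\rho^2\big)\le e^{Jy+Cm\tau^2}.
\end{equation}

Next we claim that
\begin{equation}\label{eq:H}
\tilde\E[h_\omega h_{\omega'}]\le H_J:=\frac{2n}{n-(J\wedge p)}\le4p .
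\end{equation}
The precision matrices equal the identity on the orthogonal complement of $\operatorname{span}(v,v',e_0)$. So under $\tilde\E$, all $\Pi_vX_i$ have covariance at most one common operator $\Gamma\succ0$ on $v^\perp$ with $\det\Gamma\le2$. Write $\Pi_vX_i=\Gamma^{1/2}W_i$. The volume spanned by the $W_i$ is the product of the successive distances to the span of the earlier vectors. Given $l$ earlier vectors, the next distance is stochastically at most $\chi_{p-l}$. List first the $j\le J\wedge p$ rows in $I\cap I'$, and let $\mathcal F$ be the $\sigma$-field they generate. Then
\[
\tilde\E\big[\tilde\E(h_\omega\mid\mathcal F)^2\big]\le2\prod_{l=0}^{j-1}\frac{p-l}{(\E\chi_{p-l})^2}\le2\prod_{l=0}^{j-1}\frac{p-l+1}{p-l}=\frac{2n}{n-j}.
\]
Here $(\E\chi_l)^2\ge l^2/(l+1)$ follows from $\E\chi_l\,\E\chi_{l+1}=l$. The same bound holds for $h_{\omega'}$. The two weights are independent given $\mathcal F$, so Cauchy--Schwarz proves \eqref{eq:H}.

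We need two facts about $x$ and $J$. The variable $1-\rho^2$ is $\mathrm{Beta}(p/2,1/2)$, whose density relative to $\mathrm{Beta}(p/2,1)$ is increasing. The variable $J$ is hypergeometric, so its moment generating function is at most that of $\mathrm{Binomial}(m,a)$ \cite[Theorem 4]{Hoe}. Therefore
\begin{equation}\label{eq:tails}
\PP(x\ge t)\le e^{-pt}\quad(t\ge0),\qquad\E e^{tJ}\le\exp\big(am(e^t-1)\big)\quad(t\in\R).
\end{equation}
Put $x_0=\kappa/64$. We bound the expectation in \eqref{eq:second} on each of the events $\{x\le x_0\}$, $\{x>x_0,\,J<m\}$ and $\{J=m\}$.

\paragraph{Step 4: nearly orthogonal directions} Let $x\le x_0$, $b=1+\kappa/4$ and $t=b(y+\lambda\rho)$. Then $|t|\le1$, so $\E e^{t(J-am)}\le e^{amt^2}$. Also $t^2\le4x(x_0+2\lambda^2)$. By \eqref{eq:overlap} and the first bound in \eqref{eq:G},
\[
\log\E[G^b\mid\rho]\le px\Big(1-\frac\kappa4+4x_0+8\lambda^2+\frac{4\lambda^2m}p\Big)\le\Big(1-\frac\kappa8\Big)px .
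\]
The last inequality holds for small $\eta$, by \eqref{eq:small}. Hence $\E[G^b\one_{x\le x_0}]\le8/\kappa$.

By \eqref{eq:overlap} and \eqref{eq:tails}, $\PP(J>(1-\kappa/4)p)\le e^{-cp}$. Off this event $H_J\le8/\kappa$, and on it $H_J\le4p$. So $\E H_J^{b/(b-1)}\le C$. H\"older's inequality gives $\E[GH_J\one_{x\le x_0}]\le C$.

\paragraph{Step 5: correlated directions, distinct sets} The function $e^{jy(x)}\one_{x>x_0}$ is nondecreasing in $x$. By \eqref{eq:G}--\eqref{eq:tails}, the second event contributes at most
\[
4p^2e^{Cm\tau^2}\sum_{j<m}\PP(J=j)\,T_j,\qquad T_j=\int_{x_0}^\infty e^{jy(x)-px}\,dx .
\]
For $j<p$, the bound $y\le x$ gives $T_j\le e^{(j-p)x_0}$. For $j\ge p$, the integral over $[x_0,x_1]$ is at most $x_1$ if $j=p$, and at most $e^{(j-p)x_1}$ if $j>p$.

For the rest of the integral, write $x=x_1+t$ with $t\ge0$, and put $w=(q+\frac12)/m\in(0,1)$. By the weighted AM--GM inequality,
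\[
e^{-2(y-x_1)}\ge(1-\tau^2)\Big(\frac qm+e^{-2t}\Big)\ge(1-\tau^2)\Big(\frac q{q+1/2}\Big)^we^{-2t(1-w)} .
\]
Raising this to the power $-m/2$ gives $e^{m(y-x_1)-pt}\le2e^{m\tau^2}e^{-t/2}$. Since $e^{j(y-x_1)}\le1+e^{m(y-x_1)}$, the integral over $[x_1,\infty)$ is at most $5e^{m\tau^2}e^{(j-p)x_1}$. The contribution is therefore at most
\begin{equation}\label{eq:three}
Cp^2e^{Cm\tau^2}\Big(\E e^{(J-p)x_0}+x_1\PP(J=p)+\sum_{l\ge1}\PP(J=m-l)\,e^{(q-l)x_1}\Big).
\end{equation}

The first term in the bracket is at most $e^{-cp}$, by \eqref{eq:overlap} and \eqref{eq:tails}. For the second, put $z=am/p\le(1-\kappa/2)\wedge2a\ell$. The Chernoff bound gives $\PP(J\ge p)\le(ze^{1-z})^p\le Ca\ell e^{-cp}$. Since $x_1\le m\ell/q\le2p\ell$ and $a\ell^2\le C$, the second term is at most $Cpe^{-cp}$. As $m\tau^2\le\eta p$, these two terms contribute at most $C$ to \eqref{eq:three} when $\eta$ is small.

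For the third term, $\PP(J=m-l)=e^{-\Lambda}\binom ml\binom{N-m}l\le e^{-\Lambda}(mN)^l/(l!)^2$. With $\zeta=(mNe^{-x_1})^{1/2}$, the sum is at most
\[
e^{-Aq}\sum_{l\ge1}\frac{\zeta^{2l}}{(l!)^2}\le e^{-Aq}\zeta^2e^{2\zeta}.
\]
By \eqref{eq:small}, $\zeta\le q(1+p/q)e^{-\kappa p/(12q)}$. So $\zeta\le Cq$ and $p\zeta\le Cq^2$. As $m\tau^2\le q$, this term contributes at most $e^{(C-A)q}$.

\paragraph{Step 6: identical sets} The event $S=S'$ has probability $e^{-\Lambda}$. On it, the rows outside $S$ contribute the factor $\prod_{i\notin S}(1-g_i^2\rho)^{-1}\le e^{Cm\tau^2}$ to the kernel. The contribution is thus at most $e^{-\Lambda+Cq}\int\bar L^2\,dP$, where $\bar L$ is the density of the planted rows averaged over $v$ and $I$:
\[
\bar L=\E_{v,I}\Big[h_\omega\prod_{i\in S}f(\ip{X_i}v,\xi_i)\Big],\qquad f(z,\xi)=\frac1s\exp\Big(-\frac{(z-\tau\xi/2)^2}{2s^2}+\frac{z^2}2\Big),\quad s^2=\frac{3\tau^2}4 .
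\]
We bound $\bar L$ pointwise. Define $s_1>0$ by $s_1^{-2}=s^{-2}-2$. Then
\[
f(z,\xi)\le\frac1s\exp\Big(-\frac{(z-\tau\xi/2)^2}{2s_1^2}+\frac{\tau^2\xi^2}4\Big).
\]
Let $\operatorname{Jac}(v)$ be the Jacobian of the map $v\mapsto X_Sv$ on the unit sphere. By Cauchy--Binet, $\sum_I\operatorname{vol}(\Pi_vX_i:i\in I)^2=\operatorname{Jac}(v)^2$. So the average volume over the $\binom mq$ sets $I$ is at most $(q/m)^{q/2}\operatorname{Jac}(v)$. The area of the sphere times $\prod_{j\le p}\E\chi_j$ equals
\[
\frac{2\pi^{n/2}}{\Gamma(n/2)}\cdot\frac{2^{p/2}\Gamma(n/2)}{\sqrt\pi}=2(2\pi)^{p/2}.
\]
Almost surely $X_S$ is injective, and the image $\mathcal E$ of the sphere is the boundary of an ellipsoid in the $n$-dimensional column space of $X_S$. The area formula gives
\[
\bar L\le\Big(\frac qm\Big)^{q/2}\frac{e^{\tau^2\|\xi_S\|^2/4}}{2(2\pi)^{p/2}s^m}\int_{\mathcal E}\exp\Big(-\frac{\|z-\tau\xi_S/2\|^2}{2s_1^2}\Big)\,d\mathcal H^p(z).
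\]
Projecting $\tau\xi_S/2$ onto the column space only increases the integral. By \cite{Kane}, a set defined by one polynomial inequality of degree $D$ has Gaussian surface area at most $D/\sqrt{2\pi}$, in every dimension. With $D=2$, the integral is at most $2(2\pi)^{p/2}s_1^p$. Since $(s_1/s)^p\le e^{Cm\tau^2}$ and $(q/m)^{q/2}\tau^{-q}=e^{qx_1}$, we get
\[
\bar L\le e^{qx_1+Cq}\,e^{\tau^2\|\xi_S\|^2/4}.
\]
Under $\bar L\,dP$ the vector $\xi_S$ is standard Gaussian. Hence $\int\bar L^2\,dP\le e^{qx_1+Cq}$, and this event contributes at most $e^{(C-A)q}$.

The constants $C$ in Steps 5 and 6 do not depend on $A$ or $\eta$. Taking $A$ larger than them, and then $\eta$ small, gives $B\le C_\kappa$. \qed

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The infinite risk for $q\le2$ is Lemma~\ref{lem:basic}(iii). Let $q\ge1$, and let $\ell$, $p$ and $\eta$ be as above. By Lemma~\ref{lem:coupling}, it suffices to find a coupling with common design, $B\le C_\kappa$ and $r^2\ge c_\kappa\RR$. If $q\le\eta p\ell$, Lemma~\ref{lem:plant} provides one.

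Otherwise $m/q\le1+1/(\eta\ell)$ and $\Lambda/q\le\ell+1/\eta$. Considering $\varepsilon\le1/4$ and $\varepsilon>1/4$ separately,
\[
\RR\le C_\kappa\sigma^2\,\frac{n/N+\varepsilon^2}{a^2}\le C'_\kappa\sigma^2\Big(\frac nq+\frac{\varepsilon^2}{a^2}\Big).
\]
Since $\tan(\pi\varepsilon)\ge\varepsilon/a$, one of the two couplings in Lemma~\ref{lem:basic} suffices.
\end{proof}

\subsection{Lower Bound under Constraints}

\begin{proof}[Proof of Lemma~\ref{lem:spread}(i)]
Put $\theta=Aa$. The spread condition at radius $4r$ forces $\theta\le4$, so $a\le1/2$. Let $m'=\lceil(1+\gamma/2)m\rceil\le s-2$. Take $m'$ disjoint blocks of $\lfloor N/m'\rfloor\ge1/(4a)$ positions each.

Draw $\beta_0,\beta_1$ independently from the two measures $\mu_0,\mu_1$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put
\[
f_b(x,y)=\sqrt{2\pi(\|\beta_0-b\|^2+2\sigma^2)}\ \varphi_\sigma(y-\ip xb).
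\]
Then $f_{\beta_1}dP_{\beta_0}$ is a probability measure, and it is symmetric in $\beta_0,\beta_1$. In each block, put an independent draw from it at a uniformly chosen position, the same in both samples. Fill the other positions of $Z^b$ with independent draws from $P_{\beta_b}$.

Fix $\beta_0$. The density of $Z^0$ has second moment $\E\Psi(b,b')^J$. Here $b,b'\sim\mu_1$ and $J\sim\mathrm{Binomial}(m',1/\lfloor N/m'\rfloor)$ are independent, and $\Psi(b,b')=\int f_bf_{b'}\,dP_{\beta_0}$. Let $W$ and $W'$ be the residuals $Y-\ip Xb$ and $Y-\ip X{b'}$, each with an independent $\mathcal N(0,\sigma^2)$ variable added. Then $\Psi$ is their joint density at the origin divided by the product of their marginal densities there. Hence
\[
\Psi(b,b')=\frac{\operatorname{sd}(W')}{\min_\lambda\operatorname{sd}(W'-\lambda W)}\le\frac{5r}{\Delta},\qquad\Delta:=\sigma\vee\operatorname{dist}(b',\text{line through }\beta_0,b).
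\]
For $\sigma\le u\le4r$, the part of the support of $\mu_1$ within distance $u$ of a line is covered by at most $8r/u$ balls of radius $2u$. Since $1/\theta\le N\le e^{s-1}$,
\[
\PP(\Delta\le u)\le\frac{16}\theta\Big(\frac{2u}{\theta r}\Big)^{s-1}\le\Big(\frac{Cu}{\theta r}\Big)^{s-1}.
\]
The final bound is trivial for all other $u>0$. Integrating the tail gives $\E\Psi^j\le(j+1)(5C/\theta)^j\le(10C/\theta)^j$ for integers $0\le j\le s-2$. The second moment is thus at most $(1+40C/A)^{m'}$. By Jensen's inequality, the Kullback--Leibler divergence of the law of $Z^0$ from $P_{\beta_0}^{\otimes N}$ is at most $40Cm'/A$. The same holds for $Z^1$ given $\beta_1$.

Marton's inequality \cite{Mar} states that any law can be coupled with a product of $m'$ factors so that the expected number of differing factors is at most $(m'\,\mathrm{KL}/2)^{1/2}$. Apply it to the blocks of each $Z^b$, conditionally on $\beta_b$; the positions outside the blocks are already clean. This gives two exactly clean samples. For $A=A(\gamma)$ large, the expected total number of altered blocks is at most $(m'-m)/2$. By Markov's inequality, with probability at least $1/2$, at least $m$ planted observations survive in both samples. This is an $(r,1)$-coupling.
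\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}(ii)]
Use the posterior coupling with the given prior $\mu$, and fix $\nu$ in its support. Let $(X,Y)$ denote the first $m$ rows. Let $p_\beta(y)$ be the density of $Y$ given $X$ and $\beta$, and put $\bar p=\int p_\beta\,d\mu(\beta)$. By Markov's inequality, $Y\in B(X\nu,4r\sqrt m)$ with probability at least $7/8$. This ball has volume at most $(17r)^m$. So $\bar p(Y)\ge(17r)^{-m}/8$ with probability at least $3/4$.

Given $X$, the triple $(\beta_0,\beta_1,Y)$ has density $p_{\beta_0}p_{\beta_1}/\bar p$ with respect to $\mu\otimes\mu\otimes dy$. Also
\[
\E_X\int p_bp_{b'}\,dy=\big(2\pi(2\sigma^2+\|b-b'\|^2)\big)^{-m/2}.
\]
Let $\Delta=\sigma\vee\|b-b'\|$ for independent $b,b'\sim\mu$, so that $\PP(\Delta\le u)\le(u/(\theta r))^s$ for all $u>0$. For $t\ge\sigma$,
\[
\PP(\|\beta_0-\beta_1\|\le t)\le\frac14+8(17r)^m\,\E[\Delta^{-m}\one_{\Delta\le t}]\le\frac14+8(17r)^m\frac s{s-m}\,\frac{t^{s-m}}{(\theta r)^s}.
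\]
The right side is at most $1/2$ for $t=cr$ with $c=c(\theta,\gamma)$ small. So either $cr<\sigma$, or we have a $(cr,1)$-coupling.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:convex}]
Constants here depend on $\gamma$. Since $\varepsilon\ge1/4$, Lemma~\ref{lem:basic}(i) gives $\MM\gtrsim(\sigma\wedge d)^2$. We may therefore assume $d\ge\sigma$, so that $\MM\gtrsim\sigma^2$.

Put $s_i=(1+i\gamma/3)m$ for $i=1,2,3$; consecutive ratios are at least $1+\gamma/4$. Take $C_1=C_1(\gamma/4)$ from Lemma~\ref{lem:measure} and $A=A(\gamma/3)$ from Lemma~\ref{lem:spread}. Let $\theta=(2C_1^2Aa)\wedge\frac12$. By Lemma~\ref{lem:ent}(ii), $\delta^*_{s_3}\lesssim\delta(s_2,\theta)$. It is thus enough to prove $\MM\gtrsim r^2$ whenever $\sigma\le r<\delta(s_2,\theta)\wedge d/(3C_1)$.

Put $r'=C_1r$. Lemma~\ref{lem:measure} gives a $K$-valued variable $U$ whose law is $(s_1,\theta r'/C_1^2)$-spread, with support of diameter at most $r'$. If $\theta=1/2$, Lemma~\ref{lem:spread}(ii) completes the proof. Otherwise choose $z_0,z_1\in K$ at distance $3r'$. The laws of $(U+z_b)/2$ are $(s_1,Aar')$-spread. Their supports are at least $r'$ apart, and their union has diameter at most $2r'$. Now apply Lemma~\ref{lem:spread}(i).
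\end{proof}

\section{Minimax Upper Bound for the Unconstrained Case}\label{app:upper1}

\begin{proof}[Proof of Theorem~\ref{thm:up1}]
Let $\sigma W$ be the largest least squares error over all $m$-subsets of the clean sample. Let $T^*$ be a set of $N-k$ unaltered rows. The objective in \eqref{eq:est} is at most $\sigma W$ at $(T^*,\beta)$, hence also at $(\hat T,\tilde\beta)$. The set $\hat T\cap T^*$ contains some $m$-subset $S$, and $\hat\beta_S$ is within $\sigma W$ of both $\beta$ and $\tilde\beta$. So $\|\tilde\beta-\beta\|\le2\sigma W$.

By \eqref{eq:hot}, the squared error on a fixed clean subset has the law of $\sigma^2\chi_n^2/\chi_q^2$. By \cite[Lemma 2.2]{DG}, $\PP\big(\chi_q^2/(\chi_q^2+\chi_n^2)\le z\big)\le(ez(n+q)/q)^{q/2}$. Since $n+q=m+1$, a union bound gives
\[
\PP(W^2>t_0t)\le e^\Lambda\Big(\frac{e(m+1)}{qt_0t}\Big)^{q/2}=t^{-q/2}.
\]
This proves the tail bound. For $q\ge3$ it gives $\E\|\tilde\beta-\beta\|^2\le12\sigma^2t_0$. If $q<N/4$ or $N<24$, then $n/N+\varepsilon^2\gtrsim1$. In that case $\sigma^2t_0\lesssim\RR$, and both upper bounds follow.

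Now let $q\ge N/4\ge6$, so that $t_0\lesssim1$. It suffices to achieve risk $\lesssim\sigma^2(n/N+\varepsilon^2)\le\RR$, because part (ii) then follows from Markov's inequality. We use a variant of regression depth \cite{RH,Gao}. On the observed data define
\[
F(b)=\sup_{\|u\|=1}\Big|\frac1N\sum_{i=1}^N\operatorname{sgn}\ip{X_i}u\,\operatorname{sgn}(Y_i-\ip{X_i}b)\Big|,
\]
with $\operatorname{sgn}0=1$. By the arcsine formula for Gaussian signs, its population value is $\frac2\pi\arctan(\|b-\beta\|/\sigma)$. The summands form a class of VC dimension $O(n)$. So the uniform deviation $\Delta$ of the clean averages from their means satisfies $\E\Delta^2\lesssim n/N$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Corruption moves each average by at most $2\varepsilon$. If $\hat b$ minimizes $F$ over $\mathbb Q^n$ to within $1/N$, then
\[
\frac2\pi\arctan\frac{\|\hat b-\beta\|}\sigma\le2\Delta+4\varepsilon+\frac1N,\qquad\text{so}\qquad\E\big(\sigma\wedge\|\hat b-\beta\|\big)^2\lesssim\sigma^2\Big(\frac nN+\varepsilon^2\Big).
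\]

Put $D=\sqrt{8t_0}$. Output $\hat b$ if $\|\hat b-\tilde\beta\|\le(D+1)\sigma$, and $\tilde\beta$ otherwise. When $\|\tilde\beta-\beta\|\le D\sigma$, the error is at most $(2D+1)(\sigma\wedge\|\hat b-\beta\|)$. On the complementary event it is at most $3\|\tilde\beta-\beta\|$. By the tail bound, that event contributes $\lesssim\sigma^22^{-q/2}\lesssim\sigma^2/N$ to the risk.
\end{proof}

\section{Minimax Upper Bound for the Constrained Case}\label{app:upper2}

The estimator is built from pairwise tests on nets, in the tradition of \cite{Bir,PrN}. The test statistic is a trimmed sum; compare \cite{LM}. For $x,x'\in K$ form the observed differences
\[
D_i=(Y_i-\ip{X_i}x)^2-(Y_i-\ip{X_i}{x'})^2 .
\]
Delete the $k$ largest and the $k$ smallest. Say that $x'$ \emph{beats} $x$ if the remaining $m$ values have a nonnegative sum. By antisymmetry, in every pair at least one point beats the other.

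\begin{lemma}[Trimmed Pairwise Test]\label{lem:test}
Let $\lambda^2=(\sigma^2+\|\beta-x\|^2)/(\sigma^2+\|\beta-x'\|^2)$. For every adversary, $\PP(x'\text{ beats }x)\le\binom Nm(2\lambda)^m$.
\end{lemma}

\begin{proof}
The $(k+j)$th largest observed difference is at most the $j$th largest clean one. So if $x'$ beats $x$, some $m$ clean differences have a nonnegative sum. A clean difference is a positive multiple of $U^2-V^2/\lambda^2$, where $U,V$ are jointly Gaussian and standard, with some correlation $\rho$. Gaussian integration gives
\[
\E\exp\Big(\frac{U^2}4-\frac{V^2}{4\lambda^2}\Big)=\Big(\frac12+\frac{1+\rho^2}{4\lambda^2}\Big)^{-1/2}\le2\lambda .
\]
Apply Markov's inequality to each $m$-subset and sum over subsets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up2}]
A constant estimator gives $\MM\le d^2$. Put $C_0=(98e^3)^2$, $\theta=a/C_0$ and $s=m-3$. By Lemma~\ref{lem:ent}(ii), $\delta(s,\theta)\le C_\gamma\delta^*_{(1-\gamma)m}$. So it suffices to prove $\MM\lesssim r^2$ for every $r>\delta(s,\theta)$.

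Choose $t\ge\sigma$ with $M(r,t)<(\theta c)^s$, where $c=r/t$. Then $c>1/\theta\ge16$. For $l\ge0$ put
\[
r_l=2^lr,\qquad j_l=\lfloor\log_c(r_l/t)\rfloor\ge1,\qquad t_l=r_lc^{-j_l}.
\]
Then $t=t_0\le t_l\le r_l/16$ and $c^{j_l}\ge2^l$. By Lemma~\ref{lem:ent}(i), $M(r_l,t_l)\le\theta^sc^{sj_l}$.

Let $\mathcal K_l$ be a maximal $t_l$-separated subset of $K$, and let $\pi_l$ map each point of $K$ to a nearest point of $\mathcal K_l$. Call $x\in\mathcal K_l$ undefeated at level $l$ if no $x'\in\mathcal K_l$ with $r_l/4\le\|x-x'\|\le r_l$ beats it. For $b\in\mathcal K_0$, let $L(b)\in\{0,1,\dots,\infty\}$ be the least $L$ such that $\pi_l(b)$ is undefeated at every level $l\ge L$. Let $\hat\beta$ be the first minimizer of $L$ in a fixed enumeration of $\mathcal K_0$.

Put $b^*=\pi_0(\beta)$ and $x=\pi_l(b^*)$. Then $\|\beta-x\|\le2t_l$, and every competitor $x'$ has $\|\beta-x'\|\ge r_l/8$. So $2\lambda\le36c^{-j_l}$ in Lemma~\ref{lem:test}. The probability that $x$ is defeated at level $l$ is at most
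\[
\theta^sc^{sj_l}\Big(\frac ea\Big)^m\big(36c^{-j_l}\big)^m\le\Big(\frac{98}{C_0}\Big)^m\Big(\frac{C_0}a\Big)^3c^{-3j_l}\le8^{-l},
\]
where we used $1/a\le N\le e^m$ and $m\ge6$. Thus $L^*=L(b^*)$ satisfies $\PP(L^*>l)\le2\cdot8^{-l}$.

Suppose that $\|\hat\beta-b^*\|\ge\frac38r_{L^*}$. Then $\frac38r_l\le\|\hat\beta-b^*\|<\frac34r_l$ for some $l\ge L^*\ge L(\hat\beta)$. The points $\pi_l(\hat\beta)$ and $\pi_l(b^*)$ are at a distance in $[r_l/4,r_l]$, and both are undefeated at level $l$. This is impossible, since one of them beats the other. Hence $\|\hat\beta-\beta\|\le\frac38r_{L^*}+t\le r_{L^*}$, and
\[
\E\|\hat\beta-\beta\|^2\le r^2\,\E4^{L^*}\lesssim r^2 .\qedhere
\]
\end{proof}

\end{document}
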